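# Finite-Dimensional Laguerre–BFRY Priors and Optimal Total Variation Rates for Power Law Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-dimensional BFRY processes have $K$ atoms with i.i.d. weights and converge weakly to the stable, generalized gamma and stable-beta processes. We determine the best accuracy that any i.i.d. construction can achieve, measured by total variation on the joint law of the masses of $m$ cells. Multiplying the Lévy density by an explicit Laguerre weight gives a tractable process with error $(I_\alpha/\sqrt{2\pi e}+o(1))\,m/K$ as $m\to\infty$, where $I_\alpha$ is a Fisher information of the stable law. This holds simultaneously for all partitions whose cells have base measure at least $C(\log K)^{1+\alpha}/K$. No i.i.d. process has a smaller leading constant, and no random measure with $K$ atoms can resolve all partitions into cells of smaller order. We also find the exact order of the error of the BFRY processes, which need polynomially more atoms.

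## 1 Introduction

Completely random measures (CRMs) [1] supply many of the priors used in Bayesian nonparametrics. For data with power law behavior, standard choices are the stable process (SP), the generalized gamma process (GGP) and the stable-beta process (SBP). Each has infinitely many atoms, so in computations it is often replaced by an *i.i.d. finite-dimensional process* $\mu_K=\sum_{k=1}^K J_k\delta_{V_k}$. Lee, James and Choi [2] call such an approximation *ideal* when the weights are easy to sample and have an explicit density. Their main result, Theorem 2, constructs ideal processes from BFRY variables and proves that the Laplace functionals converge to those of the SP, the GGP and the SBP with concentration zero. It gives no rate.

Later work has mainly widened the class of targets. Lee, Miscouridou and Caron [3] obtain weakly convergent i.i.d. approximations of general CRMs by thinning the Lévy measure. Nguyen et al. [4] give another general construction, together with total variation bounds for samples from models without power laws. Error bounds for power law models are available for truncated series, whose weights are dependent [3, 5]. To our knowledge, the optimal accuracy of i.i.d. approximations to these priors has not been determined.

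We study this question for the finite-dimensional distributions, whose weak convergence is asserted in [2]. We construct ideal processes for which these distributions converge in total variation, even when their dimension is almost $K$ (Theorem 1). The rate and its constant are optimal among i.i.d. processes (Theorem 2). The order of the admissible cell size is optimal among all random measures with $K$ atoms (Theorem 3). The BFRY processes and the thinning construction fall short by a power of the dimension (Theorem 4).

Several ingredients come from elsewhere. Matching moments of small jumps by a finite measure is due to Tankov [6] and Kohatsu-Higa et al. [7], who study smooth functionals of Lévy-driven equations. Carpentier et al. [8] bound total variation on many increments when the small jumps are replaced by a Gaussian. We use analytic de-Poissonization [9] and a Chebyshev polynomial argument related to support size estimation [10]. The factor $1/\sqrt{2\pi e}$ is familiar from Poisson approximation of the binomial law [11].

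## 2 Background

### 2.1 Completely random measures and cell masses

Let $H$ be a diffuse probability measure on a standard Borel space $\Omega$, and let $\mu\sim\mathrm{CRM}(\rho,H)$. In an i.i.d. process, the weights $J_k$ have a law $g$ on $[0,\infty)$, the locations $V_k$ have law $H$, and all these variables are independent. Put $\rho_K=Kg$ and $\psi(\lambda)=\int(1-e^{-\lambda s})\rho(ds)$, and define $\psi_K$ likewise from $\rho_K$. For measurable $f:\Omega\to[0,\infty)$, the Laplace functionals are
$$\mathcal L_\mu(f)=\exp\Big\{-\int\psi(f)\,dH\Big\},\qquad \mathcal L_{\mu_K}(f)=\Big(1-\frac1K\int\psi_K(f)\,dH\Big)^K.\tag{1}$$

For a measurable partition $\mathcal A=(A_1,\dots,A_m)$ with $p_i=H(A_i)>0$, define
$$d_{\mathcal A}(\mu_K)=d_{\rm TV}\big((\mu_K(A_i))_{i\le m},\ (\mu(A_i))_{i\le m}\big).$$
We abbreviate this to $d$, and call $\mathcal A$ an *equipartition* if every $p_i=1/m$.

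We write $\|\cdot\|$ for the variation norm of a complex measure, so that $d_{\rm TV}$ is half the norm of the difference. Exponentials of measures are taken with respect to convolution. Throughout, $K$ is sufficiently large. Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $\rho$ unless stated otherwise.

To pass between the two forms in (1), put $z=e^{\mathrm i\varphi}$ and
$$d\omega=\frac{K!}{2\pi K^K}\,e^{Kz}z^{-K}\,d\varphi,\qquad -\pi\le\varphi\le\pi .$$
Then $\int z^jd\omega=K(K-1)\cdots(K-j+1)/K^j$. Expanding the exponential and using Stirling's formula, we get, for a number or a complex measure $a$,
$$\int e^{za}\,d\omega=(1+a/K)^K,\qquad |d\omega|\le C\sqrt K\,e^{-K|z-1|^2/2}\,d\varphi.\tag{2}$$

**Lemma 1.** *Let $G$ be holomorphic on $|z-1|<2r$ with values in a Banach space. Suppose that $\|G(z)\|\le Be^{Bm|z-1|^2}$ and $1\le m\le K/(8B)$. Then $\|G^{(j)}(z)\|\le Cm^{j/2}e^{2Bm|z-1|^2}$ for $j\le4$ and $|z-1|\le r$, and*
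$$\int_{|z-1|\le r}G\,d\omega=G(1)-\frac{G''(1)}{2K}+O(m^2/K^2).$$
*The constants depend only on $B$ and $r$.*

All lemmas are proved in the supplementary material below.

### 2.2 Stable and related processes

Fix $0<\alpha<1$ and $\theta>0$. Our targets have Lévy measure
$$\rho=h\rho_0,\qquad \rho_0(ds)=\frac{\theta}{\Gamma(1-\alpha)}s^{-1-\alpha}\,ds,$$
where $h\ge0$ is analytic at $0$, $h(0)=1$, and $\rho((x,\infty))\le Cx^{-\alpha}$ for all $x>0$. The SP has $h=1$ and the GGP has $h=e^{-\tau s}$. The SBP with any concentration $c_0>-\alpha$ has $h=(1-s)^{c_0+\alpha-1}\mathbb I_{\{s<1\}}$, with its normalizing constant absorbed into $\theta$.

The signed measure $\Delta=(\rho-\rho_0)-(\rho-\rho_0)(\mathbb R^+)\delta_0$ is finite. It has total mass zero and a finite absolute moment of order $\alpha/2$. With $\sigma_p=(\theta p/\alpha)^{1/\alpha}$, it follows that
$$p\,\psi(\lambda/\sigma_p)=\lambda^\alpha+O(p)\qquad\text{uniformly in }\operatorname{Re}\lambda\ge0.\tag{3}$$
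Under either $\mu$ or $\mu_K$, we write $Y_i$ for the mass of $A_i$ divided by $\sigma_{p_i}$.

Let $q_z$ be the stable density with Laplace transform $e^{-z\lambda^\alpha}$, and let $q=q_1$. A dot on $q$ denotes $\partial_z$ and a prime denotes $\partial_x$. Define
$$I_\alpha=\int\frac{\dot q^2}{q}\,dx,\qquad \kappa_\alpha=\frac{I_\alpha}{\sqrt{2\pi e}}.$$
We have $I_\alpha>0$, since $\int e^{-x}\dot q=-1/e$. For example, $I_{1/2}=2$.

**Lemma 2.** *There is $r\in(0,1/4)$ such that $q_z$ extends holomorphically to $|z-1|\le2r$, with the following properties on this disc. We have $\operatorname{Re}\{z(\mathrm i\xi)^\alpha\}\ge c|\xi|^\alpha$ for real $\xi$. The function $q_z$ is smooth on $\mathbb R$ and vanishes for $x\le0$. It and each of its derivatives in $(z,x)$ are $O((1+|x|)^{-1-\alpha})$. Moreover,*
$$I_\alpha<\infty,\qquad \int q'^2/q<\infty,\qquad \|q_z\|\le1+C(\operatorname{Im}z)^2.$$

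We fix this $r$. Let $S_{p,z}$ be the image of $q_z(x)dx$ under $x\mapsto\sigma_px$. Then $P_{p,z}=S_{p,z}*e^{zp\Delta}$ has Laplace transform $e^{-zp\psi}$. Set
$$F_0(z)=\bigotimes_iS_{p_i,z},\qquad F(z)=\bigotimes_iP_{p_i,z}=F_0(z)*e^{zD},\qquad D=\sum_ip_i\Delta_i,$$
where $\Delta_i$ is $\Delta$ placed on the $i$th coordinate axis. Thus $F(1)$ is the law of $(\mu(A_i))_i$. Since $\|D\|\le\|\Delta\|$, Lemma 2 gives
$$\|F_0(z)\|+\|F(z)\|\le Ce^{Cm|z-1|^2}.\tag{4}$$

### 2.3 BFRY processes

With $\Lambda=(\alpha K/\theta)^{1/\alpha}$, the three processes of [2] can be written as
$$\rho_K(ds)=c_K\big(1-e^{-\Lambda\phi(s)}\big)\rho(ds),\qquad c_K=1+O(1/K).\tag{5}$$
Here $\phi(s)=s$ for the SP and GGP, and $\phi(s)=s/(1-s)$ for the SBP with $c_0=0$. In each case
$$\rho_K(ds)\asymp\min(K^{1/\alpha}s,1)\,\rho(ds).\tag{6}$$

## 3 Main Contributions

### 3.1 A motivating example

Two cells already show that a fixed number of i.i.d. atoms has a cost. For any i.i.d. process and partition, and integers $j\ge0$, put
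$$a_{ij}=p_i\psi_K(j/\sigma_{p_i}),\qquad a^\circ_{ij}=p_i\psi(j/\sigma_{p_i}).$$
The two means of $e^{-jY_i}$ are $(1-a_{ij}/K)^K$ and $e^{-a_{ij}^\circ}$. Since $|(1-a/K)^K-e^{-a}|\le1/K$ for $0\le a\le K$,
$$|e^{-a_{ij}}-e^{-a^\circ_{ij}}|\le d+1/K.\tag{7}$$
By (3) and continuity in $p$, we have $a^\circ_{i1}\asymp1$. Hence $a_{i1}\asymp1$ whenever $d$ is small.

Take $m=2$, $x=a_{11}$ and $y=a_{21}$. The covariance of $e^{-Y_1}$ and $e^{-Y_2}$ is zero under $\mu$. Under $\mu_K$, its absolute value is
$$\Big(1-\frac xK\Big)^K\Big(1-\frac yK\Big)^K-\Big(1-\frac{x+y}K\Big)^K\ge\frac{xy}K\Big(1-\frac{x+y}K\Big)^{K-1}.$$
The two covariances differ by at most $3d$. Therefore
$$d\ge c/K\quad\text{for every i.i.d. process and every partition into two cells.}\tag{8}$$

The BFRY processes have a second source of error: the factor in (5) discards small jumps of total mass of order $K^{1-1/\alpha}$. This error can be removed by a weight that exceeds one in suitable places.

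### 3.2 Finite-dimensional Laguerre–BFRY processes

Write $L_j$ for the Laguerre polynomial $L_j^{(1-\alpha)}$. Let $n=\lceil18\alpha^{-1}\log K\rceil$, and let $n'$ be the least integer with $L_{n'}(0)\ge24L_n(0)$. Since $L_j(0)$ is increasing and of order $(j+1)^{1-\alpha}$, we have $n<n'\le Cn$. Define
$$w(x)=1-e^{-x}\,\frac{L_{n'}(x)-L_n(x)}{L_{n'}(0)-L_n(0)},\qquad g(ds)=\frac1K\,w(\Phi s)\,\rho(ds),\tag{9}$$
where $\Phi>0$ is chosen so that $g$ has mass one. We call the resulting i.i.d. process the *Laguerre–BFRY process* and denote it by $\mu_K^\star$. The formal choice $(n,n')=(-1,0)$, with $L_{-1}=0$, gives the BFRY weight $1-e^{-x}$.

**Lemma 3.** *We have $w(x)\asymp\min(nx,1)$. A normalizing $\Phi$ exists, it satisfies $\Phi\asymp K^{1/\alpha}/\log K$, and (6) holds. Moreover,*
$$|\psi_K(\lambda)-\psi(\lambda)|\le CK4^{-n}=o(K^{-23/\alpha})\qquad(\operatorname{Re}\lambda\ge0,\ |\lambda|\le\Phi/16).$$

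These processes are ideal. The density (9) is explicit once a scalar equation for $\Phi$ is solved. By (6), rejection sampling from the corresponding BFRY law takes a bounded expected number of trials, each evaluating polynomials of degree $O(\log K)$. For an SBP with general $c_0$, the envelope $\min(\Lambda s,1)s^{-1-\alpha}$ on $(0,1/2]$ and $(1-s)^{c_0+\alpha-1}$ on $(1/2,1)$ serves the same purpose and can be sampled by inversion.

The next lemma converts agreement at low frequencies into a total variation estimate.

**Lemma 4.** *Assume (6) and fix $B\ge1$. There is $C_0$, depending on $\rho$, $B$ and the constants in (6), with the following property. Let $T$ satisfy*
$$C_0(\log K)/\min_ip_i\le T^\alpha\le K/C_0 .$$
*For $|z-1|\le r$, let $\tilde P_{i,z}$ be complex measures on $[0,\infty)$, continuous in $z$, with $\int x^{\alpha/2}d|\tilde P_{i,z}|\le B$. Suppose that the Laplace transform of $\tilde P_{i,z}$ at $\mathrm i\xi$*

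*(a) has modulus at most $Be^{-p_i|\xi|^\alpha/B}$ for all real $\xi$;*

*(b) is within $K^{-23/\alpha}$ of $e^{-zp_i\psi_K(\mathrm i\xi)}$ for $|\xi|\le T$.*

*Then the law of $(\mu_K(A_i))_i$ is within $O(K^{-3})$ in norm of $\int_{|z-1|\le r}\bigotimes_i\tilde P_{i,z}\,d\omega$.*

**Theorem 1.** *(Laguerre–BFRY processes) There are constants $C_1,C$ such that every partition with $\min_ip_i\ge C_1(\log K)^{1+\alpha}/K$ satisfies*
$$d_{\mathcal A}(\mu_K^\star)\le C\,\frac mK .$$
*Uniformly over such partitions and $K$,*
$$d_{\mathcal A}(\mu_K^\star)=(\kappa_\alpha+o(1))\,\frac mK\qquad\text{as }m\to\infty.$$
*In addition, $\mathcal L_{\mu_K^\star}(f)\to\mathcal L_\mu(f)$ for every measurable $f:\Omega\to[0,\infty)$, with error at most $C/K$ uniformly over $0\le f\le\Phi/16$.*

*Proof.* The uniform bound on Laplace functionals follows from (1) and Lemma 3. For general $f$, note that $\psi_K\to\psi$ and $\psi_K\le C\psi$. Apply dominated convergence if $\int\psi(f)dH<\infty$, and Fatou's lemma otherwise.

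Now apply Lemma 4 with $T=\Phi/16$ and $\tilde P_{i,z}=P_{p_i,z}$. Since $T^\alpha\asymp K/(\log K)^\alpha$, the condition on $T$ holds when $C_1$ is large. The other hypotheses follow from Lemmas 2 and 3. The cell condition forces $m/K\to0$, so (4) and Lemma 1 give
$$d_{\mathcal A}(\mu_K^\star)=\frac{\|F''(1)\|}{4K}+O(m^2/K^2),\qquad\|F''(1)\|\le Cm.\tag{10}$$
It remains to prove that $\|F''(1)\|/m\to4\kappa_\alpha$. All measures below are evaluated at $z=1$.

Under $F_0$, the $Y_i$ are i.i.d. with density $q$. Put $\ell=\dot q/q$ and $V=m^{-1/2}\sum_i\ell(Y_i)$. The density of $F_0''/m$ with respect to $F_0$ is
$$V^2-\frac1m\sum_i\ell(Y_i)^2+\frac1m\sum_i\frac{\ddot q}{q}(Y_i).$$
Since $\int\dot q=\int\ddot q=0$, this equals $V^2-I_\alpha+o(1)$ in $L^1(F_0)$. The central limit theorem and $\mathbb EV^2=I_\alpha$ make $V^2$ uniformly integrable. For a standard normal $Z$, we obtain
$$\|F_0''\|/m\to I_\alpha\,\mathbb E|Z^2-1|=4\kappa_\alpha .$$

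By the product rule and Lemma 1, $F''=F_0''*e^D+O(\sqrt m)$. Fix $\eta>0$. Choose a bounded centered $b$ close to $\ell$ in $L^2(q)$, and put $W=m^{-1/2}\sum_ib(Y_i)$. As $\mathbb EW^4$ is bounded, we can choose $b$ and then $M$ so that $\chi=\min(W^2,M)-I_\alpha$ satisfies
$$\limsup_m\|F_0''/m-\chi F_0\|\le\eta.$$

Changing one coordinate changes $\chi$ by at most $C_\eta m^{-1/2}$. The measure $D^{*j}$ is carried by vectors with at most $j$ nonzero coordinates. Hence
$$\|(\chi F_0)*e^D-\chi F\|\le C_\eta m^{-1/2}\sum_j\frac{j\|D\|^j}{j!}\to0,$$
and the same holds with $|\chi|$ in place of $\chi$. Since $F$ is positive and $e^D$ has total mass one,
$$\|(\chi F_0)*e^D\|=\int|\chi|\,dF+o(1)=\int|\chi|\,dF_0+o(1).$$
Thus $\|F''\|/m=\|F_0''\|/m+O(\eta)+o(1)$. Let $\eta\to0$. $\square$

### 3.3 Optimality among i.i.d. processes

The next result shows that no choice of weight distribution can compensate for the term $\kappa_\alpha m/K$, even a choice that depends on the partition. It rests on the following expansion. For $v(y)=\sum_jv_je^{-jy}$ with summable coefficients, write
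$$\mathcal E(v)=m^{-1/2}\sum_{i,j}v_j\big(e^{-a_{ij}}-e^{-a^\circ_{ij}}\big).$$

**Lemma 5.** *Fix $u\in\mathbb R$ and a real polynomial $b$ in $e^{-y}$ with $\int bq=0$. Put $\varsigma^2=\int b^2q$, $\beta=\int b\dot q$ and $W=m^{-1/2}\sum_ib(Y_i)$. For any i.i.d. process and partition with $m$ sufficiently large and $\delta=d+m/K$ sufficiently small, we have $\mathcal E(b)=O(\delta)$ and*
$$\mathbb E_{\mu_K}\cos uW-\mathbb E_\mu\cos uW=\frac{m\beta^2}{2K}\,u^2e^{-u^2\varsigma^2/2}+O\big(\delta^2+\delta/\sqrt m\big).$$
*All thresholds and constants depend only on $\rho$, $b$ and $u$.*

**Theorem 2.** *For arbitrary i.i.d. processes and arbitrary partitions with $m\to\infty$ and $m/K\to0$,*
$$\liminf\ \frac Km\,d_{\mathcal A}(\mu_K)\ge\kappa_\alpha .$$
*Moreover, $d_{\mathcal A}(\mu_K)\ge cm/K$ whenever $2\le m\le K$.*

*Proof.* It suffices to consider subsequences on which $d=O(m/K)$. Take $b$ as in Lemma 5 with $\varsigma=1$, and let $\chi$ be an even trigonometric polynomial with values in $[0,1]$. We have $u^2e^{-u^2/2}=\mathbb E[(1-Z^2)\cos uZ]$. Applying the lemma to each frequency of $\chi$ gives
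$$d\ge\mathbb E_{\mu_K}\chi(W)-\mathbb E_\mu\chi(W)=\frac mK\Big(\frac{\beta^2}2\,\mathbb E[(1-Z^2)\chi(Z)]+o(1)\Big).$$
Fejér means of long-period periodizations of $\mathbb I_{[-1,1]}$ bring the expectation arbitrarily close to
$$\mathbb E[(1-Z^2)\mathbb I_{\{|Z|\le1\}}]=2/\sqrt{2\pi e}.$$
Polynomials in $e^{-y}$ are dense in $L^2(q)$, so $\beta^2=(\int b\ell q)^2$ can be made arbitrarily close to $I_\alpha$. This proves the first claim.

Because the sequences were arbitrary, there are $m_0$ and $\epsilon_0>0$ such that $d\ge\kappa_\alpha m/(2K)$ whenever $m_0\le m\le\epsilon_0K$. Merging cells cannot increase $d$. If $m>\epsilon_0K$, merge to $\lfloor\epsilon_0K\rfloor$ cells. If $2\le m<m_0$, merge to two cells and use (8). $\square$

### 3.4 The finest resolution of a finite-dimensional prior

Avoiding empty cells requires only of order $m\log m$ randomly placed atoms. Matching the law of the cell masses requires a further factor $(\log m)^\alpha$, even when weights and locations are arbitrarily dependent.

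**Theorem 3.** *There is $c_1>0$ with the following property. Let $m\to\infty$ and $K\le c_1m(\log m)^{1+\alpha}$. For any random finite measures $\mu_K$ supported on at most $K$ points, there are equipartitions into $m$ cells with $d_{\mathcal A}(\mu_K)\to1$.*

*Proof.* Let $N=\lfloor(\log m)/20\rfloor$ and define $t$ by $(Nt)^\alpha=N$. Put $X_j=m^{-1}\sum_ie^{-jtY_i}$, and consider the event
$$E=\big\{|X_j-e^{-(jt)^\alpha}|\le m^{-1/3}\text{ for }1\le j\le N\big\}.$$
By (3) and Chebyshev's inequality, its probability under $\mu$ tends to one.

Fix weights $y_1,\dots,y_K\ge0$, in units of $\sigma_{1/m}$, and assign them to the cells independently and uniformly. Put $a(\lambda)=m^{-1}\sum_k(1-e^{-\lambda y_k})$. Then
$$\mathbb EX_j=\prod_k\Big(1-\frac{1-e^{-jty_k}}m\Big)=e^{-a(jt)}+O(K/m^2).$$
Moving one weight changes $X_j$ by at most $2/m$, so the Efron–Stein inequality gives $\operatorname{Var}X_j\le CK/m^2$. Outside an event of probability $O(NKm^{-4/3})=o(1)$, every $X_j$ is therefore within $2m^{-1/3}$ of $e^{-a(jt)}$. Suppose that $E$ also occurs. Since $e^{-(jt)^\alpha}\ge m^{-1/20}$,
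$$|a(jt)-(jt)^\alpha|\le Cm^{-1/3+1/20},\qquad 1\le j\le N.\tag{11}$$

Let $T_N$ be the Chebyshev polynomial, and write
$$\Pi(x)=\tfrac12\big(1-T_N(2x-1)\big)=\sum_{j=1}^N\pi_j(1-x^j).$$
We have $0\le\Pi\le1$ on $[0,1]$. The coefficients of $T_N(2x-1)$ alternate in sign, so $\sum|\pi_j|\le T_N(3)\le6^N\le m^{1/10}$. Also $\Pi(\cos^2\vartheta)=\sin^2N\vartheta\ge1/2$ for $\pi/4\le N\vartheta\le\pi/2$. Hence $\Pi(e^{-y})\ge1/2$ on an interval whose endpoints and length are all of order $N^{-2}$. By (11),
$$\begin{aligned}\frac Km&\ge\frac1m\sum_k\Pi(e^{-ty_k})=\sum_j\pi_j(jt)^\alpha+o(1)\\&=\frac{\alpha t^\alpha}{\Gamma(1-\alpha)}\int_0^\infty\Pi(e^{-y})\,y^{-1-\alpha}dy+o(1)\ \ge\ c\,t^\alpha N^{2\alpha}=cN^{1+\alpha}.\end{aligned}$$
For small $c_1$, this is impossible. Under uniform assignment, $\Pr(E)\to0$ uniformly in the weights.

Finally, identify $(\Omega,H)$ with $[0,1)$ and Lebesgue measure by a Borel isomorphism. Cut it into $Mm$ equal intervals and deal $M$ of them at random to each cell, independently of $\mu_K$. As $M\to\infty$, the cell labels of any finite set of distinct points converge in law to independent uniform labels. By dominated convergence, for large enough $M$ the probability of $E$ under $\mu_K$, averaged over the dealing, is $o(1)$. Some deterministic equipartition does at least as well. $\square$

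**Corollary 1.** *Fix $\eta\in(0,1)$. As $m\to\infty$, the least $K$ for which a random measure with $K$ atoms has error at most $\eta$ on every equipartition into $m$ cells is of order $m(\log m)^{1+\alpha}$. The process $\mu_K^\star$ attains this order.*

*Proof.* Theorem 3 gives the lower bound. For large $C$, the choice $K=\lceil Cm(\log m)^{1+\alpha}\rceil$ satisfies the cell condition of Theorem 1. $\square$

Total variation decreases under Markov kernels. Theorem 1 therefore bounds the error in the marginal law of any data that depend on the prior only through its cell masses, such as binned Poisson counts or a histogram from the normalized measure. The bound does not depend on the sample size.

## 4 Comparison with BFRY and thinned processes

The i.i.d. construction of [3] with exact normalization satisfies $\rho_K\le\rho$. The BFRY processes satisfy $\rho_K\le(1+O(1/K))\rho$. The lower bound below covers both.

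**Theorem 4.** *For each of the three BFRY processes and each equipartition with $2\le m\le K$,*
$$d_{\mathcal A}(\mu_K)\asymp\min\Big\{1,\ \frac mK+\sqrt m\,\Big(\frac mK\Big)^{(1-\alpha)/\alpha}\Big\}.$$
*The lower bound holds for every target in Section 2.2 and every i.i.d. process with $\rho_K\le(1+B/K)\rho$, with constants that also depend on $B$.*

*Proof.* Write $\epsilon=(m/K)^{(1-\alpha)/\alpha}$, $p=1/m$ and $\sigma=\sigma_p$.

*Lower bound.* By Theorem 2, $\delta=d+m/K\le Cd$, so we may assume that $\delta$ is small. For large $m$, Lemma 5 with $b=e^{-y}-e^{-1}$ gives $|a^\circ_{11}-a_{11}|\le C\delta/\sqrt m$. For bounded $m$, (7) gives the same estimate.

Choose $s_K\asymp K^{-1/\alpha}$ with $\rho([s_K,\infty))\ge2K$. The positive measure $\rho-\rho_K/(1+B/K)$ gives $[s_K,\infty)$ mass at least $K$. Therefore
$$a^\circ_{11}-a_{11}\ge\frac Km\big(1-e^{-s_K/\sigma}\big)-\frac CK\ge c\epsilon-\frac CK.$$
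It follows that $\sqrt m\,\epsilon\le C\delta\le Cd$.

*Upper bound.* We may assume that $\sqrt m\,\epsilon\le1$, which implies $m/K\le K^{-\alpha/(2-\alpha)}$. Replacing the target $\rho$ by $c_K\rho$ costs $\|F(c_K)-F(1)\|=O(\sqrt m/K)$, by Lemma 1. We may thus assume that $0\le\rho-\rho_K\le e^{-\Lambda s}\rho$, with $\Lambda\asymp K^{1/\alpha}$.

The function $\zeta(\lambda)=\int(1-e^{-\lambda s})(\rho-\rho_K)(ds)$ is holomorphic for $|\lambda|\le\Lambda/2$, where $|\zeta(\lambda)|\le C|\lambda|\Lambda^{\alpha-1}$. Consequently $|p\zeta(\lambda/\sigma)|\le C\epsilon|\lambda|$ for $|\lambda|\le1/\epsilon$. Cauchy's estimates give, for $|z|\le2$,
$$e^{zp\zeta(\lambda/\sigma)}=\sum_{j\ge0}e_j(z)\lambda^j,\qquad |e_j(z)|\le C\epsilon^j,\quad e_0=1,\quad e_1=za,$$
where $0<a\le C\epsilon$.

Put $\tilde q_z=\sum_{j\le N}e_j(z)\partial_x^jq_z$. Define $\tilde P_z$ as $P_{p,z}$ was defined, with $\tilde q_z$ in place of $q_z$, and take $T=\epsilon^{-1/2}/\sigma$. The error in condition (b) of Lemma 4 is $O(\epsilon^{(N+1)/2})$. This is small enough for a fixed $N=N(\alpha)$. Condition (a) and the moment bound follow from Lemma 2. Finally, $pT^\alpha\asymp\epsilon^{-\alpha/2}\gg\log K$ and $T^\alpha/K\asymp(m/K)^{(1+\alpha)/2}\to0$. So Lemma 4 applies.

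Taylor's formula in $L^1$ gives
$$\tilde q_z=q_z(\cdot+a\operatorname{Re}z)+O(\epsilon|\operatorname{Im}z|+\epsilon^2).$$
Hence $\|\tilde q_z\|\le1+C|z-1|^2+C\epsilon^2$. Since $m\epsilon^2\le1$, Lemma 1 applies to $\tilde P_z^{\otimes m}$. The law of the cell masses is thus within $Cm/K$ of $\tilde P_1^{\otimes m}$. Removing the common factor $e^D$, we find
$$\|\tilde P_1^{\otimes m}-F(1)\|\le Cm\epsilon^2+C\|q(\cdot+a)^{\otimes m}-q^{\otimes m}\|\le Cm\epsilon^2+Ca\Big(m\int\frac{q'^2}q\Big)^{1/2}.$$
The last step follows by differentiating in the shift and applying Cauchy–Schwarz. The right side is $O(\sqrt m\,\epsilon)$. $\square$

Table 1 summarizes the comparison. At $\alpha=0.7$, the value used for the synthetic power law data in [2], the error for fixed $m$ improves from $K^{-3/7}$ to $K^{-1}$. The required number of atoms falls from more than $m^{13/6}$ to order $m(\log m)^{1.7}$.

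Table 1: Accuracy on equipartitions.

| Process | Order of the error for fixed $m\ge2$ | Vanishing error as $m\to\infty$ |
|---|---|---|
| BFRY | $K^{-\min\{1,(1-\alpha)/\alpha\}}$ | if and only if $K\gg m^{(2-\alpha)/(2-2\alpha)}$ |
| Laguerre–BFRY | $K^{-1}$ | if $K\ge Cm(\log m)^{1+\alpha}$ |
| Any i.i.d. process | at least $K^{-1}$ | only if $K\ge cm(\log m)^{1+\alpha}$ |

## 5 Conclusion

Replacing the BFRY factor $1-e^{-x}$ by a Laguerre weight of logarithmic degree preserves an explicit density and exact sampling. It yields total variation convergence of the cell masses with the optimal i.i.d. rate and leading constant, down to the smallest possible order of cell size. We have not determined the constant in that cell size, and the numbers 18 and 24 in the construction were chosen for convenience. Choosing degrees for moderate $K$ and testing these priors in variational inference remain to be done.

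# Supplementary Material

## 1 Proof of Lemma 1

Cauchy's estimate on a circle of radius $r/(2\sqrt m)$ about $z$ gives the derivative bounds. The cubic Taylor polynomial of $G$ at $1$ therefore has remainder at most $Cm^2|z-1|^4e^{K|z-1|^2/4}$ for $|z-1|\le r$. By (2), this remainder integrates to $O(m^2/K^2)$.

Extending the integral of the polynomial to the whole circle costs $O(m^{3/2}\sqrt Ke^{-Kr^2/2})$. The integrals of $(z-1)^j$ for $j=0,1,2,3$ are $1$, $0$, $-1/K$ and $2/K^2$. The expansion follows. $\square$

## 2 Proof of Lemma 2

Since $|\arg(\mathrm i\xi)^\alpha|=\pi\alpha/2<\pi/2$, we can choose $r$ so that $\operatorname{Re}\{z(\mathrm i\xi)^\alpha\}\ge c|\xi|^\alpha$ on $|z-1|\le4r$. Then
$$q_z(x)=\frac1{2\pi}\int e^{\mathrm i\xi x-z(\mathrm i\xi)^\alpha}d\xi$$
is holomorphic in $z$ and smooth in $x$, with bounded derivatives. For real $z$ it vanishes on $x\le0$, and for $x>0$ it has the classical expansion [12, XVII.6]
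$$q_z(x)=\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(j\alpha+1)}{j!}\sin(\pi j\alpha)\,z^jx^{-j\alpha-1}.$$
Both facts extend to complex $z$ by the identity theorem. Termwise differentiation gives the decay bounds. The series also shows that $q$ is analytic on $(0,\infty)$, and hence positive almost everywhere there.

We use an elementary form of Glaeser's inequality. If $v\ge0$ and $|v'|,|v''|\le M$ on $[-r,r]$, then $v'(0)^2\le2Mv(0)/r$. This follows by evaluating Taylor's upper bound at $-rv'(0)/M$. Applying it in the parameter and in $x$ gives
$$\dot q_t(x)^2+q_t'(x)^2\le Cq_t(x)(1+|x|)^{-1-\alpha}\qquad(t\text{ real},\ |t-1|\le2r).$$
Both Fisher informations are therefore finite. For $z=t+\mathrm iy$,
$$|q_z|\le\sqrt{q_t^2+y^2\dot q_t^2}+Cy^2(1+|x|)^{-1-\alpha}\le q_t+Cy^2(1+|x|)^{-1-\alpha}.$$
Integration proves the last claim. $\square$

## 3 Proof of Lemma 3

**Positivity.** We use Sonin's method. For $a\ge b\ge1$, the function $u(x)={}_1F_1(a;b;-x)$ solves $xu''+(b+x)u'+au=0$. Thus $S=u^2+xu'^2/a$ satisfies
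$$S(0)=1,\qquad S'=-(2b-1+2x)\,u'^2/a\le0.$$
In particular $|u|\le1$ on $[0,\infty)$.

We have $u'=-(a/b)\,{}_1F_1(a+1;b+1;-x)$ and $(a+1)/(b+1)\le a/b$. In the variable $y=ax/b$, it follows that $u_y(0)=-1$, $|u_y|\le1$ and $|u_{yy}|\le1$. So $u_y\le-(1-y)$ on $[0,1]$, and $1-u\ge y/2$ there. Also $dS/dy\le-u_y^2$, so $u^2\le S\le2/3$ for $y\ge1$. Altogether,
$$\tfrac16\min(y,1)\le1-u\le2\min(y,1).$$

By Kummer's transformation, $u_j=e^{-x}L_j(x)/L_j(0)$ has this form, with $b=2-\alpha$ and $a=j+b$. Write $y_j=(j+b)x/b$. Since
$$w=\frac{L_{n'}(0)(1-u_{n'})-L_n(0)(1-u_n)}{L_{n'}(0)-L_n(0)}$$
and $L_{n'}(0)\ge24L_n(0)$, we obtain
$$\tfrac1{12}\min(y_{n'},1)\le w\le3\min(y_{n'},1).$$

The integral $\int w(\Phi s)\rho(ds)$ is continuous in $\Phi$. It tends to zero as $\Phi\to0$, is bounded for $n\Phi\le1$, and is of order $(n\Phi)^\alpha$ for $n\Phi\ge1$. This gives the existence and order of $\Phi$, and also (6).

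**Accuracy.** We use two standard facts [13, §18.18 and §18.14]:
$$L_j=\sum_{k\le j}L_k^{(-\alpha)},\qquad |L_j(x)|\le L_j(0)e^{x/2}\quad(x\ge0).$$
The polynomials $L_k^{(-\alpha)}$ are orthogonal for the weight $x^{-\alpha}e^{-x}$. Therefore
$$\int_0^\infty(1-w(x))\,x^{j-\alpha}dx=0\quad(0\le j\le n),\qquad|1-w(x)|\le2e^{-x/2}.$$

Put $R(s)=h(s)(1-e^{-\lambda s})/s$, and let $R_n$ be its Taylor polynomial of degree $n$ at $0$. The vanishing moments give
$$\psi(\lambda)-\psi_K(\lambda)=\frac\theta{\Gamma(1-\alpha)}\int_0^\infty(1-w(\Phi s))\,s^{-\alpha}\,(R-R_n)(s)\,ds.$$
On a small fixed interval $[0,s_0]$, we have $|h^{(j)}|\le Cj!s_0^{-j}\le C(\Phi/16)^j$ for $j\le n+1$. The $j$th derivative of $(1-e^{-\lambda s})/s=\lambda\int_0^1e^{-\lambda st}dt$ has modulus at most $|\lambda|^{j+1}$. By Leibniz's rule, $|R^{(j)}|\le C\Phi(\Phi/8)^j$ on $[0,s_0]$ for $j\le n+1$. This interval contributes at most
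$$C\Phi\int_0^\infty e^{-\Phi s/2}s^{-\alpha}\frac{(\Phi s/8)^{n+1}}{(n+1)!}\,ds\le C\Phi^\alpha4^{-n}.$$
For $s>s_0$, use $|R|\le2h/s$ and $|R_n|\le C\Phi e^{\Phi s/8}$. The contribution is $O(e^{-\Phi s_0/4})$, which is smaller. Finally, $\Phi^\alpha\le K$ and $18\log4>24$. $\square$

## 4 Proof of Lemma 4

Fix a cell and drop its index. For $|z|=1$, define
$$R_z=\exp\{pK(zg-\delta_0)\},\qquad\tilde R_z=e^{pK(z-1)}\tilde P_z\,\mathbb I_{\{|z-1|\le r\}},\qquad\nu=R_z-\tilde R_z.$$
We have $|R_z|\le R_1$, and $R_1$ is a compound Poisson probability law. We first show that $\|\nu\|\le CK^{-5}$. A hat denotes the Laplace transform at $\mathrm i\xi$.

Let $U$ be uniform on $[1/T,(1+2\pi)/T]$, so that $|\hat U|\le T/(\pi|\xi|)$. By (6), $g\ge\gamma U$ with $\gamma=cT^\alpha/K$. Put $\eta=K^{-23/\alpha}$ and note that
$$\hat R_z=e^{pK(z-1)}e^{-zp\psi_K(\mathrm i\xi)}.$$
For large $C_0$, we have $|\hat\nu|\le\eta$ in each of the following cases.

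- If $|\xi|\ge T$, then $|\hat g|\le1-\gamma/2$, so $|\hat R_z|\le e^{-cpT^\alpha}$. Condition (a) bounds the other term.
- If $|\xi|\le T$ and $|z-1|\le r$, use condition (b).
- If $|\xi|\le T$ and $|z-1|>r$, use $|\psi_K(\mathrm i\xi)|\le CT^\alpha$. This gives $|\hat R_z|\le e^{-pKr^2/2+CpT^\alpha}\le e^{-pT^\alpha}$.

Next, factor $R_z=\exp\{pK\gamma(zU-\delta_0)\}*R'$, where $\|R'\|\le1$. The first factor equals $e^{-pK\gamma}\delta_0+U*R''$, where $\|R''\|\le1$. Set $\nu_1=e^{-pK\gamma}R'$ and $\nu_2=\nu-\nu_1$. Using (a) and $p\ge1/K$, we get
$$\|\nu_1\|\le\eta,\qquad|\hat\nu_2|\le\min\{2\eta,\ CK^{1/\alpha}/|\xi|\}.$$
By Plancherel's theorem, $\nu_2$ has a density with squared $L^2$ norm at most $C\eta K^{1/\alpha}$.

Subadditivity of $x^{\alpha/2}$ gives $\int x^{\alpha/2}dR_1\le p\int s^{\alpha/2}\rho_K(ds)\le CK$. Apply Cauchy–Schwarz on $[0,y]$ and Markov's inequality on $(y,\infty)$ to obtain
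$$\|\nu\|\le\eta+C(y\eta K^{1/\alpha})^{1/2}+CKy^{-\alpha/2}.$$
The choice $y=K^{12/\alpha}$ proves $\|\nu\|\le CK^{-5}$.

The law of the cell masses is $(\sum_ip_ig_i)^{*K}$, where $g_i$ is $g$ placed on the $i$th axis. By (2), it equals
$$\frac{K!\,e^K}{2\pi K^K}\int_{-\pi}^\pi z^{-K}\bigotimes_iR_{i,z}\,d\varphi.$$
The prefactor is $O(\sqrt K)$ and $m\le K$. Replacing the factors $R_{i,z}$ by $\tilde R_{i,z}$ one at a time therefore costs $O(K^{-3})$ in total, and produces the integral in the statement. $\square$

## 5 Proof of Lemma 5

All estimates are uniform for $u$ in bounded sets. By Section 3.1 and subadditivity of $\psi_K$, we have $a_{ij}\le ja_{i1}\le Aj$ for a constant $A$. For $v=\sum_{j\ge0}v_je^{-jy}$, define
$$|v|_*=\sum_j|v_j|e^{2Aj},\qquad Q_{i,z}(v)=\sum_jv_je^{-za_{ij}},\qquad Q_i^\circ(v)=\sum_jv_je^{-a_{ij}^\circ}.$$
The norm $|\cdot|_*$ is submultiplicative. For $|z|\le2$, the bound on $a_{ij}$ and (7) give
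$$|Q_{i,z}(v)|\le|v|_*,\qquad|Q_{i,1}(v)-Q_i^\circ(v)|\le\delta|v|_*.\tag{S1}$$
The functional $Q_{i,1}$ is expectation under a compound Poisson law.

Now take
$$v=e^{\mathrm iub/\sqrt m}=1+\frac{\mathrm iub}{\sqrt m}-\frac{u^2b^2}{2m}+O(m^{-3/2}),$$
with the remainder measured in $|\cdot|_*$. Put $G(z)=\prod_iQ_{i,z}(v)$ and $G^\circ=\prod_iQ_i^\circ(v)$. Applying (1) and (2) term by term gives
$$\mathbb E_{\mu_K}e^{\mathrm iuW}=\int G\,d\omega,\qquad\mathbb E_\mu e^{\mathrm iuW}=G^\circ.$$
By (3), $Q_i^\circ(b)=O(p_i)$ and $Q_i^\circ(b^2)=\varsigma^2+O(p_i)$. Hence
$$Q_i^\circ(v)=1+O\big(p_i/\sqrt m+1/m\big),\qquad G^\circ=e^{-u^2\varsigma^2/2}+O(m^{-1/2}).\tag{S2}$$

**The effect of fixing the number of atoms.** We have $Q_{i,z}(v)=1+O(m^{-1/2})$ on $|z|\le2$, and $|Q_{i,1}(v)|\le1$. Cauchy's estimate gives $|Q_{i,z}(v)|\le1+C|z-1|/\sqrt m$ on $|z|\le3/2$. On this disc,
$$|G(z)|\le e^{C\sqrt m|z-1|}\le Ce^{m|z-1|^2}.$$
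By (2), the arc $|z-1|>r$ contributes an exponentially small amount in $K$ to $\int G\,d\omega$. Lemma 1 applies on the remaining arc.

Since $\log G=O(\sqrt m)$ on $|z|\le2$, we have $(\log G)''(1)=O(\sqrt m)$. Write $b=\sum_jb_je^{-jy}$. For these finitely many $j$, (3) and (7) give $a_{ij}=j^\alpha+O(\delta+p_i)$. Therefore
$$\partial_zQ_{i,z}(b)\big|_{z=1}=-\sum_jb_ja_{ij}e^{-a_{ij}}=\beta+O(\delta+p_i),$$
and $(\log G)'(1)=\mathrm iu\beta\sqrt m+O(1+\delta\sqrt m)$. Lemma 1 now yields
$$\mathbb E_{\mu_K}e^{\mathrm iuW}=G(1)\Big(1+\frac{u^2\beta^2m}{2K}\Big)+O\big(\delta^2+\delta/\sqrt m\big).\tag{S3}$$

**The effect of the marginal errors.** By (S1), applied to $v-1$, we have $Q_{i,1}(v)-Q_i^\circ(v)=O(\delta/\sqrt m)$. Expand $\log\{Q_{i,1}(v)/Q_i^\circ(v)\}$, use (S1) and (S2), and sum over $i$. This gives
$$\frac{G(1)}{G^\circ}=\exp\Big\{\mathrm iu\,\mathcal E(b)-\frac{u^2\mathcal E(b^2)}{2\sqrt m}+O\big(\delta^2+\delta/\sqrt m\big)\Big\}.\tag{S4}$$

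The two characteristic functions of $W$ differ by at most $2d$. By (S2) and (S3), the left side of (S4) is therefore $1+O(\delta)$. Also $\mathcal E(b^2)/\sqrt m=O(\delta)$ by (S1). Hence
$$|e^{\mathrm iu\mathcal E(b)}-1|\le C\delta\qquad\text{for every }u\in[0,1].$$
Since $\mathcal E(b)$ is real and $\delta$ is small, this forces $\mathcal E(b)=O(\delta)$.

Apply this conclusion to the centered polynomial $b^2-\varsigma^2$. As $\mathcal E(1)=0$, it gives the sharper bound $\mathcal E(b^2)=O(\delta)$. Substituting in (S3) and (S4), we obtain
$$\mathbb E_{\mu_K}e^{\mathrm iuW}-\mathbb E_\mu e^{\mathrm iuW}=e^{-u^2\varsigma^2/2}\Big(\mathrm iu\,\mathcal E(b)+\frac{u^2\beta^2m}{2K}\Big)+O\big(\delta^2+\delta/\sqrt m\big).$$
Taking real parts completes the proof. $\square$
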